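# Public Noise Erases Backdoors: Certifiably Robust Federated Learning against Attackers Who Know the Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) allows malicious clients to plant backdoors in a shared model. A server that clips the model and adds Gaussian noise makes the *distribution* of later models forget such an attack. However, guarantees of this kind say nothing once the attacker knows the noise in advance. This paper proves that, for smooth convex losses, secrecy is almost unnecessary. At any fixed accuracy, a single realization of the noise collapses the entire parameter ball within $O(t_{\rm mix}+\log d)$ rounds, where $t_{\rm mix}$ is the mixing time of the given instance and $d$ is the number of parameters. It therefore erases all attacks at once, including those designed for that realization. With clipping radius $\rho$ and noise level $\sigma$, the worst case is $O(\rho^2/\sigma^2+\log d)$ rounds, and we prove a lower bound of $\Omega(\rho^2/\sigma^2+\log d/\log\log d)$. As a consequence, the one model that is deployed can be certified even when its training seed is public.

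## 1. Introduction

Federated learning trains one model from the updates of many clients. A malicious client can overwrite that model with a backdoored one (Bagdasaryan et al., 2020), and can design the backdoor to survive later training (Zhang et al., 2022). How long a backdoor can last is thus a basic security question.

The CRFL framework of Xie et al. (2021) addresses it by clipping and perturbing the global model in every round. Its Markov kernel analysis shows that the clean and poisoned model distributions merge after $\exp(O(\rho^2/\sigma^2))$ clean rounds. For convex losses, the analysis of Altschuler and Talwar (2023) gives the optimal order $\rho^2/\sigma^2$.

Both arguments average over the training noise. What is deployed and certified, however, is one realized model. Its certificate should exclude every attack *for the noise that was drawn*. This amounts to facing an attacker who knows all future noise, as happens when a seed leaks or is published for auditing. Given the seed, both distributions are point masses, and divergence bounds give nothing.

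In this work we bound the diameter of the set of all models that an attacker can reach under a common noise sequence. We show that it becomes small in the mixing time plus $O(\log d)$ rounds, up to constants depending on the accuracy. A union bound over initial models would instead lose a factor of order $d$.

The proof measures how much the attacked model reveals about future noise. We first show that training compresses this information, up to a small change of the model. We then show that an attacker with little such information cannot resist mixing.

**Technical Contributions.**

- We turn every mixing bound for convex, clipped, noisy training into a pathwise bound that holds for all attacks simultaneously (Theorem 1). This yields a certificate with a public seed (Corollary 1).
- We prove that after $t\gtrsim\log d$ rounds, at fixed accuracy, any attack is close to one that knows only $O(\rho^2/(\sigma^2t))$ nats about the remaining noise (Theorem 2).
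- We construct instances that mix in $O(1)$ rounds, yet in which knowledge of the seed keeps an attack alive for $\Omega(\log d/\log\log d)$ rounds (Theorem 4).

## 2. Related Work

**Certified Robustness and Forgetting.** Privacy amplification by iteration (Feldman et al., 2018) underlies the mixing bound of Altschuler and Talwar (2023). Certified unlearning by noisy fine-tuning (Koloskova et al., 2025) and recent backdoor certificates (Saxena et al., 2026; Rose and Oprea, 2026) also compare distributions, and need randomness that the attacker cannot anticipate. Ensembles (Cao et al., 2021) and bound propagation (Sosnin et al., 2025) restrict the attacker's budget. They do not show that an arbitrary corruption of the model disappears.

**Synchronization and Coalescence.** Flandoli et al. (2017) give qualitative conditions under which common noise makes trajectories converge. The closest quantitative analogue of our result is due to Propp and Wilson (1996). For a *monotone* chain, all trajectories coalesce within the mixing time multiplied by the logarithm of the height of the order. Theorem 1 needs no order, and its logarithm is additive. We know of no earlier bound of this kind for nonexpansive dynamics.

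**Tools.** We use the entropic Kneser–Poulsen theorem of Aishwarya and Li (2025) and transport bounds from the Föllmer process (Lehec, 2013; Eldan et al., 2020; Mikulincer, 2021). Other borrowed ideas are credited where they appear.

## 3. Preliminaries

### 3.1 Federated Averaging

Let $\mathbb B=\{w\in\mathbb R^d:\|w\|\le\rho\}$, with the Euclidean norm. Let $\sigma>0$, and let $\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors. In round $t$ the server broadcasts $w_{t-1}+\sigma\xi_t$. Client $i$ takes $\tau_i$ gradient steps of size $\eta_i$ on its mini-batch losses. The server forms a weighted average of the results and projects it onto $\mathbb B$. We write the round as

$$w_t=F_t(w_{t-1}+\sigma\xi_t).$$

Let $\Phi_{s,t}(x)$ be the model at round $t$ when $w_s=x$. It depends on $\xi_{s+1},\dots,\xi_t$. Throughout, $C$ denotes universal constants.

### 3.2 Threat Model

The attacker has unlimited computing power. It knows the data, the mini-batches and the *whole* noise sequence, but cannot alter the noise. An attacked run is any sequence $w'_t\in\mathbb B$, and its tampering in round $t$ is

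$$\Delta_t=\|w'_t-F_t(w'_{t-1}+\sigma\xi_t)\|.$$

This covers data poisoning, model replacement and Byzantine updates by any number of clients.

## 4. Methodology

### 4.1 Training with Public Noise

We leave the training protocol unchanged and compare two time scales. Put

$$D_{s,t}=\sup_{x,y\in\mathbb B}\|\Phi_{s,t}(x)-\Phi_{s,t}(y)\|.$$

The **mixing time** $t_{\rm mix}(\delta)$ is the least $m\ge1$ such that, for all $s$ and all $x,y\in\mathbb B$, the laws of $\Phi_{s,s+m}(x)$ and $\Phi_{s,s+m}(y)$ are within $\delta\rho$ in the Wasserstein distance $W_1$.

The **erasure time** $t_{\rm er}(\varepsilon)$ is the least $m\ge1$ such that $\mathbb E D_{s,s+m}\le\varepsilon\rho$ for all $s$. Here the supremum over attacks is inside the expectation.

### 4.2 Testing with Parameter Smoothing

As in CRFL, the smoothed classifier $h_s(w;x)$ returns the most probable label of $x$ under parameters drawn from $N(w,\sigma_{\rm test}^2I)$. Suppose that at $w'$ one label has probability at least $p_A$ and every other label has probability at most $p_B<p_A$. Theorem 3 of Xie et al. (2021) gives $h_s(w;x)=h_s(w';x)$ whenever

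$$\|w-w'\|<\mathsf{RAD}:=\sigma_{\rm test}\sqrt{-2\log\big(1-(\sqrt{p_A}-\sqrt{p_B})^2\big)}.\tag{1}$$

## 5. Certified Robustness with a Public Seed

### 5.1 Simultaneous Certified Robustness

**Goal of Certification.** We want one event of high probability on which the certificate holds for every attack and every test input.

**Assumption 1 (Convexity and Smoothness).** Every clean mini-batch loss is convex and $\beta$-smooth, and $\eta_i\le2/\beta$.

**Assumption 2 (Clean Schedule).** The clean data, mini-batches, participating clients and aggregation weights are chosen independently of the noise. We condition on them.

Gradient steps on such losses are nonexpansive, that is, 1-Lipschitz. So are their compositions, their averages and the projection. Thus each $F_t:\mathbb R^d\to\mathbb B$ is a fixed nonexpansive map. Our upper bounds use nothing else.

**Main Results.** Let $\Lambda=\log(2+d\sigma^2/\rho^2)$.

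**Theorem 1 (Mixing Implies Erasure).** *Under Assumptions 1 and 2, for every $\varepsilon\in(0,1]$,*

$$t_{\rm mix}(\varepsilon)\ \le\ t_{\rm er}(\varepsilon)\ \le\ C\Big(\varepsilon^{-6}\,t_{\rm mix}(\varepsilon^2/32)+\varepsilon^{-8}\Lambda\Big).\tag{2}$$

*Moreover, every instance satisfies*

$$t_{\rm er}(\varepsilon)\le C\varepsilon^{-8}\Big(\frac{\rho^2}{\sigma^2}+\log 2d\Big).\tag{3}$$

**Corollary 1 (Public-Seed Certificate).** *Let $\alpha\in(0,1)$, $L=t_{\rm er}(\varepsilon/2)\lceil\log_2(1/\alpha)\rceil$ and $T\ge L$. With probability at least $1-\alpha$ over the noise, the clean run and every attacked run satisfy*

$$\|w'_T-w_T\|\le\varepsilon\rho+\sum_{t=T-L+1}^T\Delta_t.$$

*On this event, $h_s(w'_T;x)=h_s(w_T;x)$ for every input $x$ whose radius (1) exceeds the right-hand side.*

Several remarks are in order.

1. Tampering before the last $L$ rounds is unrestricted. The bound (3) does not depend on the number of attackers, their scaling factors, the number of local steps or the heterogeneity of the data.
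2. If $d\sigma^2\le\rho^2$, then $\Lambda\le\log3$ and the dimension disappears from (2). The default MNIST parameters of Xie et al. (2021) lie in this regime. Varying clipping thresholds are covered by taking $\rho$ to be their maximum.
3. The proof of (2) uses mixing only for the observable $\|w\|^2$. Once the expected squared norm forgets the initial model, the whole trajectory soon does too.
4. Nonexpansiveness cannot be dropped. For $d=1$ and $F_t(x)=\rho\sin(\pi x/\rho)$, the laws merge by the Markov kernel argument, while $D_{0,t}=2\rho$ for every $t$ and every noise sequence.

Theorem 1 follows from two results, which we describe next. The proofs are in the Appendix.

### 5.2 Compression of Attacks

Let $X$ be a random model in $\mathbb B$ that may depend arbitrarily on the noise. Define its **foresight** at round $t$ to be the conditional mutual information

$$\mathcal I_t(X)=I(X;\xi_{>t}\mid\xi_{\le t}).$$

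An attacker who knows the seed can have infinite foresight.

**Theorem 2.** *Let $\theta\in(0,1/2]$ and $M\ge1$. There is an integer $t\le C(\theta^{-2}\Lambda+M/\theta)$, depending only on $\theta,M,d,\sigma/\rho$, with the following property. For every random $X_0\in\mathbb B$ there is a random $\hat X\in\mathbb B$ such that*

$$\mathbb E\|\Phi_{0,t}(X_0)-\hat X\|^2\le C\sqrt\theta\,\rho^2,\qquad \mathcal I_t(\hat X)\le\frac{\rho^2}{\theta\sigma^2M}.$$

The logarithm comes from the potential

$$\int_0^{\sigma^2}I(X;X+\sqrt\nu g\mid\text{past})\,d\nu,$$

where $g$ is an independent Gaussian vector. This potential is at most $C\rho^2\Lambda$, and nonexpansive maps cannot increase it. In essence, keeping the fine structure of an attack alive for one round costs a fixed amount of it. A second, geometric argument then halves the remaining foresight repeatedly, over blocks of increasing length.

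### 5.3 Model Closeness

Write $V(Y\mid\mathcal F)=\mathbb E\|Y-\mathbb E[Y\mid\mathcal F]\|^2$. When $V(X_t\mid\xi_{\le t})$ is small, the noise nearly determines the model $X_t$.

**Theorem 3.** *Suppose that $X\in\mathbb B$ and $\mathcal I_s(X)\le h$. Let $m=t_{\rm mix}(\delta)$, let $K\ge1$ be an integer, and put $t=s+Km$. Then*

$$V\big(\Phi_{s,t}(X)\mid\xi_{\le t}\big)\le\rho^2\left(2\delta+\frac{3\big(1+\sigma\sqrt{mh}/\rho\big)}{\sqrt K}\right).$$

To obtain Theorem 1, let the attacker find the two initial models that end farthest apart and choose between them with a fair coin. The conditional variance is then a quarter of the squared diameter. Theorem 2 replaces this attack by one of small foresight, and Theorem 3 bounds the variance.

**Comparison with Coupling from the Past.** Theorem 1 also covers the projected Langevin algorithm for a smooth convex potential. One takes $F_t$ to be the projection followed by the gradient step, and recenters its range. The last $t_{\rm er}(\varepsilon)$ noise vectors then determine the current iterate to expected accuracy $\varepsilon\rho$, uniformly over the past. This is an approximate form of the coalescence that Propp and Wilson obtain from monotonicity.

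## 6. Lower Bounds

We now examine how the noise level and the dimension affect erasure in the worst case.

**Theorem 4.** *Let $T\ge1$ be an integer, and suppose that either*

*(a) $T\le\rho^2/(8\sigma^2)$, or*

*(b) $d>(10T)^{6T}$.*

*Then some instance satisfying Assumptions 1 and 2 has $\mathbb ED_{0,T}\ge\rho/2$.*

**Effect of Noise Level.** Together with (3), this gives, for $d\ge16$,

$$\frac1C\Big(\frac{\rho^2}{\sigma^2}+\frac{\log d}{\log\log d}\Big)\ \le\ \sup_{\text{instances}}t_{\rm er}(1/4)\ \le\ C\Big(\frac{\rho^2}{\sigma^2}+\log d\Big).$$

Part (a) is the random walk obstruction of Altschuler and Talwar (2023).

**Effect of Dimension.** Part (b) holds however large $\sigma$ is. For $\sigma\ge\rho$, every instance mixes to fixed accuracy in $O(1)$ rounds, by (6) below. Knowing the seed therefore does help the attacker, and no dimension-free version of Theorem 1 is true. The construction uses a fixed batch order and many local steps.

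## 7. Conclusion

For smooth convex losses, clipping and noise erase all backdoors simultaneously, and publishing the noise costs only an additive $O(\log d)$ rounds at fixed accuracy, up to constant factors. The dimension term is sharp up to a factor of $\log\log d$. We have not optimized the constants or the powers of $\varepsilon$, which are too large for numerical use.

# Appendix

- Appendix A collects information inequalities and two basic lemmas.
- Appendix B proves Theorem 2.
- Appendix C proves Theorem 3, Theorem 1 and Corollary 1.
- Appendix D proves Theorem 4.

By rescaling, we take $\rho=1$ throughout.

## A. Preliminaries on Information and Variance

The standard Gaussian law is denoted by $\mathcal N$. The letters $g,G$ denote standard Gaussian vectors independent of everything else. Divergences and Wasserstein distances between random variables refer to their laws. All $\sigma$-fields below are generated by countably many real random variables. We enlarge the probability space when fresh randomness is needed.

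We use four known facts.

**(F1)** $W_2^2(P,\mathcal N)\le2\,\mathrm{KL}(P\|\mathcal N)$ (Talagrand, 1996).

**(F2)** For $X\in\mathbb B$, the I-MMSE formula (Guo et al., 2005) and the Gaussian channel capacity give

$$I(X;X+\sqrt\nu g)=\frac12\int_0^{1/\nu}V(X\mid\sqrt\gamma X+g)\,d\gamma\le\frac d2\log\Big(1+\frac1{d\nu}\Big)\le\frac1{2\nu}.$$

The integrand is nonincreasing in $\gamma$.

**(F3)** For bounded $X$ and nonexpansive $F:\mathbb R^d\to\mathbb R^d$,

$$I(F(X);F(X)+\sqrt\nu g)\le I(X;X+\sqrt\nu g)$$

(Aishwarya and Li, 2025, Theorem 1.7).

**(F4)** With $\mathrm R_2(Q)=\log\mathbb E_Q[dQ/d\mathcal N]$,

$$\mathrm{KL}(P\|\mathcal N)\le2\,\mathrm{KL}(P\|Q)+\mathrm R_2(Q).$$

Indeed, the left side equals $\mathrm{KL}(P\|Q)+\mathbb E_P\log(dQ/d\mathcal N)$, and the Donsker–Varadhan inequality bounds the last term.

**Lemma 1.** *Let $\mathcal F\subseteq\mathcal F'$, let $X\in\mathbb B$, and let $\Phi$ be an $\mathcal F'$-measurable nonexpansive map into $\mathbb B$. Put*

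$$c=\mathbb E[X\mid\mathcal F],\quad u=X-c,\quad v=\Phi(X)-\Phi(c),\quad V=\mathbb E\|u\|^2,\quad \ell=V-V(\Phi(X)\mid\mathcal F').$$

*Then*

$$\ell=\mathbb E\big(\|u\|^2-\|v\|^2\big)+\mathbb E\big\|\mathbb E[v\mid\mathcal F']\big\|^2,\tag{4}$$

*where both terms are nonnegative, and*

$$V\le\mathbb E\|\Phi(X)\|^2-\mathbb E\|\Phi(c)\|^2+3\sqrt\ell.\tag{5}$$

*Proof.* Since $\Phi(c)$ is $\mathcal F'$-measurable, $V(\Phi(X)\mid\mathcal F')=V(v\mid\mathcal F')$. This gives (4), and $\|v\|\le\|u\|$ gives nonnegativity. Next,

$$\|\Phi(X)\|^2-\|\Phi(c)\|^2=\|v\|^2+2\langle v,\Phi(c)\rangle.$$

By (4), the right side has mean at least $V-\ell-2\sqrt\ell$. Finally, $\ell\le V\le1$. ∎

The next lemma is the standard coupling by change of measure (Arnaudon et al., 2006; compare Feldman et al., 2018). Fix $n$ consecutive rounds, and write $\Phi(x;\xi)$ for their composition with noise $\xi\in\mathbb R^{nd}$. Nonexpansiveness gives

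$$\|\Phi(x;\xi)-\Phi(x;\zeta)\|\le\sigma\sum_k\|\xi_k-\zeta_k\|\le\sigma\sqrt n\,\|\xi-\zeta\|.$$

**Lemma 2.** *For $x,y\in\mathbb B$ there is a map $S=S_{x,y}$ of $\mathbb R^{nd}$, jointly measurable in $(x,y,\xi)$, such that for all $\xi$ and $z$,*

$$\Phi(x;S\xi)=\Phi(y;\xi),\qquad\|\Phi(z;S\xi)-\Phi(z;\xi)\|\le\|x-y\|,\qquad \mathrm R_2(S_\#\mathcal N)\le\frac{\|x-y\|^2}{n\sigma^2}.$$

*Proof.* Number the rounds $1,\dots,n$. Let $y_k$ be the run from $y$ with noise $\xi$, and put $x_0=x$. Define

$$\mu_k=\frac{y_{k-1}-x_{k-1}}{\sigma(n-k+1)},\qquad(S\xi)_k=\xi_k+\mu_k,\qquad x_k=F_k\big(x_{k-1}+\sigma(S\xi)_k\big).$$

By induction, $\|x_k-y_k\|\le(1-k/n)\|x-y\|$. Thus $x_n=y_n$ and $\|\mu_k\|\le\|x-y\|/(n\sigma)$, which proves the first two claims.

The map $S$ is triangular and invertible, so $\mu_k$ is a function of $(S\xi)_{<k}$. The density of $S_\#\mathcal N$ with respect to $\mathcal N$ at $\zeta$ is therefore $\exp\sum_k(\langle\mu_k,\zeta_k\rangle-\|\mu_k\|^2/2)$. Integrating its square, starting from the last coordinate, proves the third claim. ∎

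Take $n=\lceil8/\sigma^2\rceil$. Since $\mathrm{KL}(Q\|\mathcal N)\le\mathrm R_2(Q)$, Pinsker's inequality shows that any two output laws are within $1/2$ in total variation. Iterating recovers the bound of Altschuler and Talwar (2023): for $\delta\le1$,

$$t_{\rm mix}(\delta)\le\lceil8/\sigma^2\rceil\,\lceil\log_2(2/\delta)\rceil.\tag{6}$$

## B. Proofs of Attack Compression

### B.1 Decoupling the Model from the Noise

The following lemma is a truncated form of the martingale transport bound of Eldan et al. (2020) and Mikulincer (2021).

**Lemma 3.** *Let $\mathbb E\|Z\|^2<\infty$. Put $Z_\lambda=\sqrt\lambda Z+\sqrt{1-\lambda}\,g$ and $k(\lambda)=\mathrm{KL}(Z_\lambda\|\mathcal N)$. For $0\le a<1$,*

$$W_2^2(Z,Z_{a^2})\le4\int_a^1k(\lambda)\,d\lambda.$$

*Proof.* Let $P_\lambda$ be $\lambda Z$ plus an independent standard Brownian bridge. Then $P_\lambda$ has the law of $\sqrt\lambda Z_\lambda$. Apply Föllmer's decomposition (see Lehec, 2013) on each interval $[0,b]$ with $b<1$. It gives

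$$P_\lambda=B_\lambda+\int_0^\lambda v_r\,dr,\qquad k(\lambda)=\frac12\int_0^\lambda\mathbb E\|v_r\|^2dr,$$

where $B$ is a Brownian motion and $v$ is a martingale, both in the filtration of $P$.

The vector $P_a+B_1-B_a$ has the law of $Z_{a^2}$. It differs from $P_1=Z$ by $\lim_{b\uparrow1}\int_a^bv_\lambda\,d\lambda$. The martingale property and integration by parts give

$$\mathbb E\Big\|\int_a^bv_\lambda\,d\lambda\Big\|^2=2\int_a^b(b-\lambda)\,\mathbb E\|v_\lambda\|^2d\lambda=4\int_a^b\big(k(\lambda)-k(a)\big)\,d\lambda.$$

Fatou's lemma finishes the proof. ∎

**Lemma 4.** *Let $X\in\mathbb B$ and a square-integrable $\xi\in\mathbb R^d$ have any joint law. Put*

$$R(\nu)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\xi\mid X+\sqrt\nu g)\,\big\|\,\mathcal N\big).$$

*For $\theta\in(0,1/2]$,*

$$W_2^2(X+\sigma\xi,\;X+\sigma G)\le C\Big(\theta+\sigma^2R(\theta\sigma^2)+\int_0^{\sigma^2}R(\nu)\,d\nu\Big).$$

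*Proof.* By data processing, $R$ is nonincreasing. Put $Z=\xi+X/\sigma$. Then

$$Z_\lambda=\sqrt\lambda\,\xi+Y_\lambda,\qquad Y_\lambda=\sqrt\lambda X/\sigma+\sqrt{1-\lambda}\,g.$$

Up to scaling, $Y_\lambda$ is an observation of $X$ with noise variance $\sigma^2(1-\lambda)/\lambda\ge\sigma^2(1-\lambda)$.

Let $Q_\lambda$ be the law of $\sqrt\lambda G+Y_\lambda$, which is also the law of $G+\sqrt\lambda X/\sigma$. Conditioning on $Y_\lambda$, data processing and (F1) give

$$\mathrm{KL}(Z_\lambda\|Q_\lambda)\le R(\sigma^2(1-\lambda)),\qquad W_2^2(Z_\lambda,Q_\lambda)\le2R(\sigma^2(1-\lambda)).\tag{7}$$

For an independent copy $X'$ of $X$,

$$\mathrm R_2(Q_\lambda)=\log\mathbb E\,e^{\lambda\langle X,X'\rangle/\sigma^2}\le\sigma^{-2}.$$

Hence (F4) gives $k(\lambda)\le2R(\sigma^2(1-\lambda))+\sigma^{-2}$.

Take $a=1-\theta$, so that $1-a^2\ge\theta$. Lemma 3, inequality (7) and the coupling with a common $G$ give, respectively,

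$$\sigma^2W_2^2(Z,Z_{a^2})\le8\int_0^{\theta\sigma^2}R(\nu)\,d\nu+4\theta,$$

$$\sigma^2W_2^2(Z_{a^2},Q_{a^2})\le2\sigma^2R(\theta\sigma^2),\qquad\sigma^2W_2^2(Q_{a^2},Q_1)\le\theta^2.$$

The triangle inequality concludes the proof. ∎

### B.2 From Unlimited to Bounded Foresight

**Proposition 1.** *Let $\theta\in(0,1/2]$ and $K=\lceil\theta^{-1}(\theta^{-1}+\Lambda)\rceil$. For every random $X_0\in\mathbb B$ there is $\hat X\in\mathbb B$ with*

$$\mathbb E\|\Phi_{0,K}(X_0)-\hat X\|^2\le C\sqrt\theta,\qquad\mathcal I_K(\hat X)\le\frac1{\theta\sigma^2}.$$

*Proof.* Write $X_t=\Phi_{0,t}(X_0)$. We estimate $X_t$ from the past noise and a few noisy observations of the model, which we call hints. Conditioning on Gaussian observations in this way is in the spirit of El Alaoui and Montanari (2022).

**The filtration.** Let $\mathcal F_0$ be trivial. Given $\mathcal F_{t-1}$, put $O_t=X_{t-1}+\sigma g_t$ with a fresh Gaussian $g_t$, and define the number

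$$e_t=V(X_{t-1}\mid\mathcal F_{t-1})-V(X_{t-1}\mid\mathcal F_{t-1},O_t).$$

Obtain $\mathcal F_t$ by adjoining $\xi_t$ to $\mathcal F_{t-1}$. If $e_t>\theta$, adjoin the hint $O_t$ as well. The set of rounds with hints is deterministic.

Put $V_t=V(X_t\mid\mathcal F_t)$ and $\ell_t=V_{t-1}-V_t$. By Lemma 1, $\ell_t\ge0$, so $\sum_t\ell_t\le1$. The same lemma gives $V_t\le V(X_{t-1}\mid\mathcal F_t)$, so $\ell_t\ge e_t$ in a round with a hint. There are therefore at most $1/\theta$ hints, and $e_t\le\theta+\ell_t$ in every round.

**Information in the hints.** Put $H_t=I(\mathcal F_t;\xi_{>t})$ and $b_t=I(\mathcal F_{t-1};\xi_t)$. In a round without a hint, the chain rule and independence of the noise give $b_t+H_t=H_{t-1}$. In a round with a hint, (F2) gives

$$b_t+H_t\le I(\mathcal F_{t-1},O_t;\xi_{\ge t})\le H_{t-1}+I(O_t;X_{t-1}\mid\mathcal F_{t-1})\le H_{t-1}+\frac1{2\sigma^2}.$$

Summing over the rounds,

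$$H_K+\sum_{t\le K}b_t\le\frac1{2\theta\sigma^2}.\tag{8}$$

**The potential.** Put

$$J_t(\nu)=I(X_t;X_t+\sqrt\nu g\mid\mathcal F_t),\qquad A_t(\nu)=I(\xi_t;X_{t-1}+\sqrt\nu g\mid\mathcal F_{t-1}).$$

Given $\mathcal F_t$, the model $X_t$ is a fixed nonexpansive image of $X_{t-1}$. Write $Y=X_{t-1}+\sqrt\nu g$. Then (F3) and the chain rule give

$$J_t(\nu)\le I(X_{t-1};Y\mid\mathcal F_t)=J_{t-1}(\nu)-I(\mathcal F_t;Y\mid\mathcal F_{t-1})\le J_{t-1}(\nu)-A_t(\nu).$$

Thus $\sum_tA_t(\nu)\le J_0(\nu)$. Set

$$a_t=\sigma^2A_t(\theta\sigma^2)+\int_0^{\sigma^2}A_t(\nu)\,d\nu.$$

Using (F2) and $\int_0^y\log(1+1/x)\,dx\le1+\log(1+y)$, we obtain

$$\sum_ta_t\le\frac1{2\theta}+\frac{1+\log(1+d\sigma^2)}2.\tag{9}$$

**One round.** Condition on $\mathcal F_{t-1}$, and put $c=\mathbb E[X_{t-1}\mid\mathcal F_{t-1}]$ and $u=X_{t-1}-c$. Consider the conditional laws of

$$X_{t-1}+\sigma\xi_t,\qquad X_{t-1}+\sigma G,\qquad c+\sigma G,\qquad c+\sigma\xi_t.$$

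We bound the mean squared $W_2$ distance between each consecutive pair.

- For the first pair, apply Lemma 4. Its function $R(\nu)$ has mean $b_t+A_t(\nu)$, so the bound is $C(\theta+\sigma^2b_t+a_t)$.
- For the second pair, use the identity $\mathrm{KL}(G+u/\sigma\|\mathcal N)=\mathbb E\|u\|^2/(2\sigma^2)-I(u;u+\sigma G)$ under the conditional law. By (F2) and the monotonicity of its integrand, this has mean at most $e_t/(2\sigma^2)$. Then (F1) gives the bound $e_t$.
- For the third pair, (F1) gives the bound $2\sigma^2b_t$.

The function $\|F_t(\cdot)\|^2$ is 2-Lipschitz. Inequality (5) and $e_t\le\theta+\ell_t$ now give

$$V_K^2\le V_{t-1}^2\le C(\theta+\sigma^2b_t+a_t+\ell_t).$$

Average over $t\le K$ and use (8) and (9). This yields $V_K^2\le C\theta$. Take $\hat X=\mathbb E[X_K\mid\mathcal F_K]$. Its mean squared error is $V_K$, and its foresight is at most $H_K$. ∎

### B.3 Halving the Foresight

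**Proposition 2.** *Let $X\in\mathbb B$ satisfy $\mathcal I_s(X)\le h$, where $0<h<\infty$. Let $K\ge1$ and $n\ge4K/(\sigma^2h)$ be integers, and put $t=s+8Kn$. Then there is $\hat X\in\mathbb B$ with*

$$\mathbb E\|\Phi_{s,t}(X)-\hat X\|^2\le\frac{46}{\sqrt K},\qquad\mathcal I_t(\hat X)\le\frac h2.$$

*Proof.* Divide the rounds into $8K$ blocks of length $n$. Let $\xi^{(j)}$ be the noise of block $j$, and put

$$b_j=I\big(X;\xi^{(j)}\mid\text{all earlier noise}\big).$$

Then $\sum_jb_j\le h$. Call the $K$ blocks with the smallest $b_j$ *active*. Their values sum to at most $h/8$.

Start from the $\sigma$-field $\mathcal F_0$ generated by $\xi_{\le s}$. After each block, adjoin its noise. After an active block, also adjoin the hint defined next.

**The hint.** Fix an active block $j$. Write $\mathcal F=\mathcal F_{j-1}$ and $\xi=\xi^{(j)}$, and let $\Phi$ be the map of this block. Let $a$ be the state of the run from $X$ at the start of the block. Put

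$$c=\mathbb E[a\mid\mathcal F],\qquad u=a-c,\qquad\zeta=S_{c+u/2,\,a}\,\xi,$$

with $S$ from Lemma 2. Using fresh randomness, draw $u'$ from the conditional law of $u$ given $(\mathcal F,\zeta)$. Let $\mathcal F_j$ be generated by $\mathcal F$, $\xi$ and $u'$. The vector $\zeta$ is not adjoined.

**The hints carry little information.** The pair $(u,\mathcal F)$ is determined by $X$, earlier noise and independent auxiliary randomness. Hence $I(u,\mathcal F;\xi)\le b_j$.

Given $(u,\mathcal F)$, the map $S$ is fixed. Apply (F4) with $Q=S_\#\mathcal N$, and then data processing and Lemma 2. Since $\|u\|/2\le1$,

$$I(u';\zeta\mid\mathcal F)=I(u;\zeta\mid\mathcal F)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\zeta\mid u,\mathcal F)\,\big\|\,\mathcal N\big)\le2b_j+\frac1{n\sigma^2}.$$

Let $H_j$ be the mutual information between $\mathcal F_j$ and all noise after block $j$. Then $H_0=0$, and adjoining only the noise of a block does not increase this quantity. Given $(\mathcal F,\zeta)$, the hint $u'$ is independent of the entire noise sequence. The chain rule therefore gives $H_j\le H_{j-1}+I(u';\zeta\mid\mathcal F)$ in an active block. Consequently,

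$$H_{8K}\le\frac h4+\frac K{n\sigma^2}\le\frac h2.\tag{10}$$

**Each active block reduces the variance.** Define

$$x=\Phi(c;\xi),\qquad z=\Phi(c;\zeta),\qquad y=\Phi(a;\xi)=\Phi(c+u/2;\zeta).$$

Put $V=\mathbb E\|u\|^2$ and $\ell=V-V(y\mid\mathcal F_j)$. We claim that

$$\ell\ge V^3/4096.\tag{11}$$

Write $v=y-x=q+\bar q$, where $q=y-z$ and $\bar q=z-x$. Nonexpansiveness gives $\|q\|\le\|u\|/2$, and Lemma 2 gives $\|\bar q\|\le\|u\|/2$. It follows that

$$2\langle q,\bar q\rangle\ge\|v\|^2-\tfrac12\|u\|^2,\qquad\|q-\bar q\|^2\le\|u\|^2-\|v\|^2.$$

Using (4) and $q=\frac12v+\frac12(q-\bar q)$, we obtain

$$\mathbb E\langle q,\bar q\rangle\ge\frac V4-\frac\ell2,\qquad\big\|\mathbb E[q\mid\mathcal F_j]\big\|_{L^2}\le\sqrt\ell.\tag{12}$$

Since $x$ is $\mathcal F_j$-measurable and $\|x\|\le1$,

$$\mathbb E\langle q,z\rangle=\mathbb E\langle q,x\rangle+\mathbb E\langle q,\bar q\rangle\ge\frac V4-\frac32\sqrt\ell.\tag{13}$$

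Now put $y'=\Phi(c+u'/2;\zeta)$ and $q'=y'-z$. Given $(\mathcal F,\zeta)$, the vectors $q$ and $q'$ are independent and identically distributed, and $z\in\mathbb B$ is fixed. Hence

$$\mathbb E\langle q,q'\rangle=\mathbb E\big\|\mathbb E[q\mid\mathcal F,\zeta]\big\|^2\ge\big(\mathbb E\langle q,z\rangle\big)^2.\tag{14}$$

For an upper bound on the same quantity, put $y''=\Phi(c+u'/2;\xi)$ and write

$$q'=(y''-x)+(y'-y'')-\bar q.$$

The first term is $\mathcal F_j$-measurable and has norm at most $\|u'\|/2$, where $\mathbb E\|u'\|^2=V$. The second has norm at most $\|u\|/2$, by Lemma 2. So (12) and $\ell\le V$ give

$$\mathbb E\langle q,q'\rangle\le\frac{\sqrt{V\ell}}2+\frac V4-\Big(\frac V4-\frac\ell2\Big)\le\sqrt{V\ell}.\tag{15}$$

If $\sqrt\ell>V/12$, then (11) holds because $V\le1$. Otherwise, (13)–(15) give $V^2/64\le\sqrt{V\ell}$, which is (11).

**Summing over the blocks.** By Lemma 1, the conditional variance never increases. While it is positive, (11) gives

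$$(V-\ell)^{-2}\ge V^{-2}+2\ell V^{-3}\ge V^{-2}+\frac1{2048}$$

in every active block. Its final value is therefore at most $\sqrt{2048/K}\le46/\sqrt K$. Take $\hat X=\mathbb E[\Phi_{s,t}(X)\mid\mathcal F_{8K}]$. By (10), its foresight is at most $h/2$. ∎

### B.4 Proof of Theorem 2

Let $J=\lceil\log_2M\rceil$. First apply Proposition 1. Then, for $j=0,\dots,J-1$, apply Proposition 2 to the latest approximation, with

$$h_j=\frac{2^{-j}}{\theta\sigma^2},\qquad K_j=\lceil(J-j)^8/\theta\rceil,\qquad n_j=\lceil4K_j\theta2^j\rceil.$$

The final foresight is at most $2^{-J}/(\theta\sigma^2)\le1/(\theta\sigma^2M)$.

Later rounds do not enlarge an earlier approximation error. The total error in $L^2$ is therefore at most

$$C\theta^{1/4}\Big(1+\sum_{j<J}(J-j)^{-2}\Big)\le C\theta^{1/4}.$$

Proposition 1 takes at most $C\theta^{-2}\Lambda$ rounds. The remaining stages take

$$\sum_{j<J}8K_jn_j\le\frac C\theta\sum_{j<J}(J-j)^{16}2^j\le\frac{CM}\theta$$

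rounds. None of these durations depends on $X_0$. ∎

## C. Proofs of Model Closeness and Certification

**Proof of Theorem 3.** Divide the rounds into $K$ blocks of length $m$. Define $b_j$ as in Proposition 2, so that $\sum_jb_j\le h$. Let $V_j$ be the conditional variance of the state after block $j$, given all noise up to that time, and put $\ell_j=V_{j-1}-V_j$. By Lemma 1, $\ell_j\ge0$ and $\sum_j\ell_j\le1$.

Let $a$ be the state at the start of block $j$, and let $c$ be its conditional mean given the earlier noise. We have $I(a;\xi^{(j)})\le b_j$, and the function $\|\Phi(a;\cdot)\|^2$ is $2\sigma\sqrt m$-Lipschitz. Applying (F1) conditionally on $a$, and then the definition of $m$, gives

$$\mathbb E\|\Phi(a;\xi^{(j)})\|^2\le\mathbb E\|\Phi(a;G)\|^2+2\sigma\sqrt{2mb_j}\le\mathbb E\|\Phi(c;G)\|^2+2\delta+2\sigma\sqrt{2mb_j}.$$

Since $c$ is independent of $\xi^{(j)}$, we may replace $G$ by $\xi^{(j)}$ in the last expectation. Inequality (5) then yields

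$$V_K\le V_{j-1}\le2\delta+3\sigma\sqrt{mb_j}+3\sqrt{\ell_j}.$$

Averaging over $j$ and applying Cauchy–Schwarz proves the theorem. ∎

**Proof of Theorem 1.** The first inequality in (2) holds because common noise is a coupling.

For the second, it suffices to treat $s=0$. Let $\theta=c_0\varepsilon^4$ for a small universal constant $c_0$, and put

$$m=t_{\rm mix}(\varepsilon^2/32),\qquad M=m/\sqrt\theta,\qquad K=\lceil\theta^{-3/2}\rceil.$$

Take $t$ from Theorem 2, and set $T=t+Km$. Then $T\le C(\theta^{-2}\Lambda+\theta^{-3/2}m)$.

By compactness and continuity, we can choose a pair in $\mathbb B$ that attains $D_{0,T}$, measurably in $\xi_{\le T}$. Let $X_0$ be one of its two members, selected by an independent fair coin. Then

$$V\big(\Phi_{0,T}(X_0)\mid\xi_{\le T}\big)=\tfrac14\,\mathbb ED_{0,T}^2.$$

Theorem 2 supplies $\hat X$ with foresight at most $h$, where $m\sigma^2h=\theta^{-1/2}$. Theorem 3 gives

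$$V\big(\Phi_{t,T}(\hat X)\mid\xi_{\le T}\big)\le\varepsilon^2/16+6\sqrt\theta.$$

The functional $\sqrt{V(\,\cdot\mid\xi_{\le T})}$ is a seminorm bounded by the $L^2$ norm, and $\Phi_{t,T}$ is nonexpansive. Therefore

$$\tfrac12\sqrt{\mathbb ED_{0,T}^2}\le\varepsilon/4+C\theta^{1/4}\le\varepsilon/2$$

when $c_0$ is small enough. This proves (2).

For $\sigma\le1$, inequality (3) follows from (2) and (6). For $\sigma>1$, write $\sigma\xi_t=\xi'_t+\sqrt{\sigma^2-1}\,\xi''_t$ with independent standard Gaussians. Condition on $\xi''$ and absorb it into the maps $F_t$, which remain nonexpansive. The bound for $\sigma=1$ is uniform over the maps, so it applies. ∎

**Proof of Corollary 1.** Split the last $L$ rounds into $\lceil\log_2(1/\alpha)\rceil$ windows of length $t_{\rm er}(\varepsilon/2)$. By Markov's inequality, each window maps $\mathbb B$ to a set of diameter at most $\varepsilon$ with probability at least $1/2$. These events are independent, and any one of them implies $D_{T-L,T}\le\varepsilon$.

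For every attacked run, nonexpansiveness gives

$$\|w'_T-\Phi_{T-L,T}(w'_{T-L})\|\le\sum_{t=T-L+1}^T\Delta_t.$$

The triangle inequality and (1) finish the proof. ∎

## D. Proof of the Lower Bounds

We use one clean client. For a closed convex set $S$, the loss $\frac\beta2\mathrm{dist}(\cdot,S)^2$ is convex and $\beta$-smooth. A gradient step of size $1/\beta$ on this loss is the projection onto $S$. The client can therefore perform any finite sequence of projections in each round.

**Part (a).** Let the client project onto a line $\mathbb Re$, where $\|e\|=1$. The runs from $\pm e/2$ stay at distance 1 as long as the walk $\sigma\sum_{k\le t}\langle\xi_k,e\rangle$ stays in $[-1/2,1/2]$. By Kolmogorov's inequality, this lasts through round $T$ with probability at least $1-4T\sigma^2\ge1/2$.

**Part (b).** Put $\theta=1/(10T)$. If $\sigma<\theta$, part (a) applies. So assume that $\sigma\ge\theta$.

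*The maps.* Let $m=\theta^{-6}$ and $d_t=m^{T-t}$. Choose a subspace $E_0$ of dimension $d_0<d$, with an orthonormal basis $(e^0_i)$. For $t=1,\dots,T$, partition the basis of $E_{t-1}$ into $d_t$ groups $G_j$ of size $m$. Let $E_t$ be the span of the orthonormal vectors

$$e^t_j=m^{-1/2}\sum_{i\in G_j}e^{t-1}_i.$$

Let $\phi_t$ be the odd triangular wave that equals the identity on $[-L_t,L_t]$, where $L_t=\theta/\sqrt{d_t}$. It has slopes $\pm1$ and corners at the odd multiples of $L_t$. Define the nonexpansive map

$$\Psi_t(z)=\mathrm{Proj}_{E_t}\sum_i\phi_t(\langle z,e^{t-1}_i\rangle)\,e^{t-1}_i,$$

and let $F_t$ be $\Psi_t$ followed by clipping.

Put $z^t_i=\langle\sigma\xi_t,e^{t-1}_i\rangle$. The variables $\phi_t(z^t_i)$ are independent, centered and bounded by $L_t$. Hence

$$\mathbb E\|\Psi_t(\sigma\xi_t)\|^2\le d_tL_t^2=\theta^2.\tag{16}$$

*The attack.* The attacker works backward through the known noise. Set $s^T_1=1$, and for $i\in G_j$ set

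$$s^{t-1}_i=s^t_j\,\phi_t'(z^t_i).$$

These signs are defined almost surely. They give unit vectors $u_t=d_t^{-1/2}\sum_js^t_je^t_j$. The attacker plants $u_0$.

Put $a=d_{t-1}^{-1/2}\le\theta^3$. If $z^t_i$ is farther than $a$ from every corner, then

$$\phi_t(z^t_i+as^{t-1}_i)-\phi_t(z^t_i)=as^t_j.$$

Otherwise, the two sides differ by at most $2a$.

A unimodal density $f$ satisfies $\sum_kf(x+2kL_t)\le1/(2L_t)+\max f$. The exceptional event therefore has probability at most $a/L_t+a/\sigma\le2\theta^2$. Since $\sum_j\sum_{i\in G_j}as^t_je^{t-1}_i=u_t$ lies in $E_t$, we get

$$\mathbb E\|\Psi_t(u_{t-1}+\sigma\xi_t)-\Psi_t(\sigma\xi_t)-u_t\|^2\le8\theta^2.\tag{17}$$

Clipping fixes $u_t$ and $0$. Summing the errors (16) and (17) along the rounds gives

$$\mathbb E\|\Phi_{0,T}(u_0)-u_T\|\le(1+\sqrt8)\,T\theta,\qquad\mathbb E\|\Phi_{0,T}(0)\|\le T\theta.$$

Thus

$$\mathbb ED_{0,T}\ge1-\frac{2+\sqrt8}{10}>\frac12.\tag{18}$$

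*Realization by convex losses.* It remains to approximate $\Psi_t$ by compositions of projections. We use slowly rotating constraints, a device familiar from the study of products of projections (Kopecká and Paszkiewicz, 2017).

Fix a unit vector $e\perp E_0$ and a real number $b$. In the plane spanned by $e^{t-1}_i$ and $e$, take polar coordinates centered at $be^{t-1}_i$, with angle zero in the direction $e^{t-1}_i$. For $J\ge3$ and $k=1,\dots,J$, project onto the half-plane of angles $[k\pi/J,\ \pi+k\pi/J]$, leaving all other coordinates unchanged.

These projections fix the ray of angle $\pi$. They carry the ray of angle $0$ onto it, scaling lengths by $\cos^J(\pi/J)$, which tends to 1. In the limit they act on the $i$-th coordinate as $x\mapsto b-|x-b|$. The mirror construction gives $x\mapsto b+|x-b|$.

On any bounded interval, $\phi_t$ is a finite alternating composition of $x\mapsto L_t-|x-L_t|$ and $x\mapsto-L_t+|x+L_t|$. The client projects onto $E_{t-1}$, performs these approximate folds one coordinate at a time, and then projects onto $E_t$.

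The resulting maps converge to $\Psi_t$ uniformly on compact sets. Hence $D_{0,T}$ converges for every noise sequence, and its mean converges by bounded convergence. Since (18) is strict, a sufficiently accurate finite approximation satisfies $\mathbb ED_{0,T}\ge1/2$. ∎
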